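# Nearly tight bounds on the number of cuts in exactly centered volumetric barrier decomposition for two-stage stochastic linear semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Volumetric barrier decomposition has been proposed for two-stage stochastic linear semi-infinite programming as a way to remove the radius of an inscribed ball from the leading complexity terms. We count the cuts that the method needs when centers are exact, no cut is deleted, the barrier parameter is lowered only at feasible centers, and any violated constraint may be returned. Let $r$ be the radius of a ball in the joint feasible set, and let $\epsilon$ be the accuracy. For every $\delta>0$ and all small $r$ and $\epsilon$, we construct instances on which the method adds at least $(r\epsilon)^{-2+\delta}$ cuts. They have one scenario, one second-stage variable, and a first-stage dimension depending only on $\delta$. The bound holds for every deterministic rule that backs cuts off by at most a constant multiple of the volumetric local norm. Conversely, if the back-off is at most a constant multiple of the logarithmic local norm, then $(r\epsilon)^{-2}$ cuts suffice, up to logarithms and a polynomial in the dimension. For the latter rules, which include central cuts, the worst-case exponent is therefore exactly 2 in both $1/r$ and $1/\epsilon$.

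**Keywords:** Semi-infinite programming, Stochastic linear programming, Volumetric barrier, Cutting planes, Lower bounds

**AMS Classification:** 90C15, 90C34, 90C51, 90C60

## 1 Introduction

Our aim is to determine how many cuts volumetric barrier decomposition needs for the two-stage stochastic linear semi-infinite program (SLSIP) with $K$ scenarios

$$
\begin{aligned}
\min\quad & d_0^\top x+\sum_{k=1}^K d_k^\top y^{(k)}\\
\text{s.t.}\quad & w_i^\top x\ge b_i, && i\in\mathcal I_0,\\
& w_i^\top y^{(k)}+t_i^\top x\ge b_i, && i\in\mathcal I_k,\quad k=1,\dots,K.
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^{m_1}$, $y^{(k)}\in\mathbb R^{m_2}$, and the index sets may be infinite. We put $m:=m_1+Km_2$.

Alzalg, Gafour and Alzaleq [1] solve (1) by following the central path of a finite relaxation and adding violated constraints as they are found. Following Ariyawansa and Zhu [2,3], they give the first stage and each scenario a separate volumetric barrier. Their main claim is that the radii of balls inscribed in the feasible sets then disappear from the dominant complexity terms. Their iteration bounds account for the reductions of the barrier parameter, but not for the recentering after each cut. Their bound on the number of cuts [1, Theorem 5.3] is proportional to the inverse square of the radius, and is carried over from the logarithmic barrier analysis of Luo, Roos and Terlaky [4].

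One would expect this last bound to be far from the truth. The inverse square is typical of analyses of logarithmic barrier methods that keep all cuts [4–6], and the bounds in [4,6] are also exponential in $\sqrt m/\epsilon$. In contrast, Vaidya's volumetric method, which deletes cuts, needs only $O(m\ln(m/(r\epsilon)))$ oracle calls [7–9]. Deletion also makes the analytic center method polynomial [10]. Lower bounds such as [11,12] concern the steps needed to follow a fixed central path. We know of no published lower bound on the number of cuts for the decomposed volumetric barrier beyond the logarithmic one valid for all oracle methods [13].

We show that the inverse square cannot be improved. We work with exact centers, no deletion, reductions of the barrier parameter at feasible centers only, and a worst-case choice of violated constraints.

* Theorem 5.1 gives instances of fixed dimension that require $(r\epsilon)^{-2+\delta}$ second-stage cuts. It covers central cuts, unshifted constraints, and the cut placement of [1].
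* Theorem 5.2 gives the upper bound $O(m^8(r\epsilon)^{-2}L^4)$, where $L$ is a logarithm, when the back-off is bounded in the logarithmic barrier norm. Only $O(m^2L^2)$ of these cuts belong to the first stage.

Thus, in this model, the decomposition costs an exponential factor in $\ln(1/(r\epsilon))$. The reason is that a second-stage determinant sees $w_i$ but not $t_i$. If the center escapes from a cut by moving $x$, that cut may add almost nothing to the barrier. We first use this to force nearly $(r\epsilon)^{-1}$ cuts. We then arrange for these cuts to become almost tight at one point, which makes later cuts weaker still. Repetition drives the exponent through $1,\frac32,\frac74,\dots$ toward $2$.

The construction is a resisting oracle in the sense of [13]. Cutting off many separated caps of a sphere is the idea of the classical bad example for Kelley's method [14, Section 3.3], and we nest it over several scales. Using many nearly coincident constraints to distort a barrier is familiar from [11]. The upper bound adapts the potential argument of Vaidya and Anstreicher [7,8].

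Section 2 states the assumptions and the barrier problem. Section 3 contains the local estimates, and Section 4 analyzes an auxiliary game. Section 5 states the algorithm and the two theorems, and Section 6 concludes. The theorems are proved in Appendix A.

We write $\|\cdot\|$ for the Euclidean norm, $\|p\|_H:=(p^\top Hp)^{1/2}$, and $\odot$ for the Hadamard product. The letters $c$ and $C$ denote positive constants that may change from line to line. Their permitted dependence is stated in each proof.

## 2 Problem formulation and assumptions

### 2.1 The SLSIP problem and its relaxations

Put $y^{(0)}:=x$ and $z:=(y^{(0)},\dots,y^{(K)})$, and write the objective as $d^\top z$. A constraint of *block* $k$ has the form $a_i^\top z\ge b_i$, where $a_i^\top z=w_i^\top y^{(k)}+t_i^\top x$ and $t_i=0$ if $k=0$. Let $\mathcal F\subset\mathbb R^m$ be the feasible set.

**Assumption 2.1.** We have $\|w_i\|=1$, $\|t_i\|\le1$ and $\|d_k\|\le 1$. The bounds $0\le z\le 1$ are among the constraints.

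**Assumption 2.2.** The set $\mathcal F$ contains a ball of radius $r$ with center $z_B$.

The normalization in [1] is $\|t_i\|=1$. We allow smaller norms, as the bounds on $y^{(k)}$ already require. Assumption 2.2 provides balls of radius $r$ in the first-stage feasible set and in the second-stage feasible sets through $z_B$. As in [1], relatively complete recourse is not assumed. Note that $d^\top z$ varies by at most $m$ on the unit cube.

A *relaxation* consists of finite lists $I_0,\dots,I_K$ of inequalities valid for $\mathcal F$. The list $I_k$ contains the bounds on $y^{(k)}$, and each of its members has the normal of a constraint of block $k$. We put $n_k:=|I_k|$ and denote the slacks by $s_i(z)$. Every slack is at least $r$ at $z_B$.

### 2.2 The decomposed volumetric barrier problem

On the interior of a relaxation define

$$
H_k(z):=\sum_{i\in I_k}\frac{w_iw_i^\top}{s_i(z)^2},\qquad V_k:=\tfrac12\ln\det H_k,\qquad \Psi(z):=\frac{d^\top z}{\mu}+\sum_{k=0}^KV_k(z).
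$$

Minimizing $\Psi$ is problem (14) of [1], with the common factor $\varsigma_1=\varsigma_2$ used there absorbed into $\mu$. The bounds give $H_k\succeq 8I$, so $V_k\ge0$ and $\Psi$ tends to infinity at the boundary. By Lemma 3.1 below, $\Psi$ has a positive definite Hessian. Its unique minimizer is called the *center*.

## 3 Local relationships and estimates

### 3.1 Derivatives and the duality gap

For $i\in I_k$ and a direction $v=(v^{(0)},\dots,v^{(K)})$, put

$$
\sigma_i:=\frac{w_i^\top H_k^{-1}w_i}{s_i^2},\qquad u_i:=\frac{a_i^\top v}{s_i},\qquad Q_k[v]:=\sum_{i\in I_k}\sigma_iu_i^2 .
$$

The numbers $\sigma_i$, $i\in I_k$, form the diagonal of the projection matrix $P_k:=(w_i^\top H_k^{-1}w_j/(s_is_j))_{i,j\in I_k}$. They lie in $(0,1]$ and sum to the dimension of $y^{(k)}$. The following computation is standard [15].

**Lemma 3.1.** *We have $V_k'[v]=-\sum_{i\in I_k}\sigma_iu_i$ and $Q_k[v]\le V_k''[v,v]\le3Q_k[v]$.*

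*Proof.* As a function of the variables $-\ln s_i$, $V_k$ has gradient $\sigma$ and Hessian $2(\Sigma-P_k\odot P_k)$, where $\Sigma=\operatorname{diag}(\sigma)$. Along $v$ these variables have derivatives $-u_i$ and $u_i^2$. Finally, $0\preceq P_k\odot P_k\preceq\Sigma$. $\square$

**Lemma 3.2.** *If $z$ is the center, then $\sum_i\sigma_ia_i/s_i=d/\mu$, and every $z'$ satisfies*

$$
\sum_i\sigma_i\frac{s_i(z')}{s_i(z)}=m+\frac{d^\top(z'-z)}{\mu}.\tag{2}
$$

*In particular, $d^\top z\le d^\top z'+m\mu$ for every $z'$ in the relaxation.*

*Proof.* The first identity says that $\nabla\Psi(z)=0$. Multiply it by $z'-z$ and use $\sum_i\sigma_i=m$. $\square$

A feasible center with $m\mu\le\epsilon$ is therefore an $\epsilon$-minimizer of (1).

### 3.2 The effect of one cut

Fix an interior point and a number $B\ge\max\{m,\sum_i\sigma_i/s_i\}$. Define

$$
\Gamma_0:=\sqrt{n_0},\quad \bar Q_0:=Q_0,\qquad \Gamma_k:=3B\sqrt{n_0n_k},\quad \bar Q_k:=Q_0+Q_k\quad(k\ge1).
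$$

**Lemma 3.3.** *For every direction $v$ and every constraint normal $a$ of block $k$, with parts $w$ and $t$,*

$$
|a^\top v|\le\Gamma_k\|w\|_{H_k^{-1}}\bar Q_k[v]^{1/2}.\tag{3}
$$

*Moreover, $\|v^{(0)}\|^2\le n_0Q_0[v]$, and $u_i^2\le\Gamma_k\bar Q_k[v]$ for all $i\in I_0\cup I_k$.*

*Proof.* Let $\|p\|_{H_k}=1$ and $\rho_i:=|w_i^\top p|/s_i$. Then $\sum\rho_i^2=1$ and $\sigma_i\ge\rho_i^2$. The power mean inequality gives $\sum\sigma_i\rho_i\ge n_k^{-1/2}$ and $\sum\sigma_i\rho_i^2\ge n_k^{-1}$. Hence, for all $p$,

$$
\|p\|_{H_k}\le\sqrt{n_k}\sum_{i\in I_k}\sigma_i\frac{|w_i^\top p|}{s_i},\qquad
\|p\|_{H_k}^2\le n_k\sum_{i\in I_k}\sigma_i\frac{(w_i^\top p)^2}{s_i^2}.\tag{4}
$$

The second inequality gives $\|v^{(0)}\|^2\le\|v^{(0)}\|_{H_0}^2\le n_0Q_0[v]$, and hence (3) for $k=0$.

Let $k\ge1$. The first inequality in (4) gives $H_k\preceq n_kB^2I$, so $1\le B\sqrt{n_k}\,\|w\|_{H_k^{-1}}$. Since $|w_i^\top v^{(k)}|/s_i\le|u_i|+\|v^{(0)}\|/s_i$, it also gives

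$$
\|v^{(k)}\|_{H_k}\le\sqrt{n_k}\left(\sqrt{mQ_k[v]}+B\|v^{(0)}\|\right)\le2B\sqrt{n_0n_k}\,\bar Q_k[v]^{1/2}.
$$

Now (3) follows from $|a^\top v|\le\|w\|_{H_k^{-1}}\|v^{(k)}\|_{H_k}+\|v^{(0)}\|$.

For $i\in I_0\cup I_k$, (3) yields $u_i^2\le\Gamma_k^2\sigma_i\bar Q_k[v]$. Multiply by $u_i^2$ and use $\sigma_iu_i^2\le\bar Q_k[v]$ to obtain the last claim. $\square$

**Lemma 3.4.** *Let $z$ be the center and $0<\eta\le\frac12$. If $\Psi(z+v)<\Psi(z)+\eta^2/(41\Gamma_k)$, then $\Gamma_k\bar Q_k[v]<\eta^2$. In particular, $|u_i|<\eta$ for $i\in I_0\cup I_k$.*

*Proof.* Otherwise, by convexity, we may shorten $v$ so that $\Gamma_k\bar Q_k[v]=\eta^2$. On the segment from $z$ to $z+v$, the slacks indexed by $I_0\cup I_k$ stay between $\frac12$ and $\frac32$ times their initial values. Each corresponding $\sigma_i$ thus keeps at least $\frac19$ of its value, and each $u_i^2$ at least $\frac49$. Integrating Lemma 3.1 twice gives $\Psi(z+v)-\Psi(z)\ge\frac2{81}\eta^2/\Gamma_k$, a contradiction. $\square$

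**Lemma 3.5.** *Let $z$ be the center. Adding to block $k$ a valid inequality $a^\top(z'-z)+\theta\ge0$ with $\theta\le\beta\|w\|_{H_k^{-1}}$ raises $\min\Psi$ by at least $c/\Gamma_k$, where $c>0$ depends only on $\beta$.*

*Proof.* If $z+v$ is the new center, the new minimum is

$$
\Psi(z+v)+\frac12\ln\left(1+\frac{w^\top H_k(z+v)^{-1}w}{(a^\top v+\theta)^2}\right),
$$

where $\Psi$ and $H_k$ refer to the old relaxation. We are done if $\Psi(z+v)\ge\Psi(z)+1/(164\Gamma_k)$. Otherwise Lemma 3.4 with $\eta=\frac12$ and (3) give $H_k(z+v)\preceq4H_k(z)$ and $a^\top v\le\frac12\sqrt{\Gamma_k}\|w\|_{H_k^{-1}}$. The logarithmic term is then at least $\frac12\ln(1+(\sqrt{\Gamma_k}+2\beta)^{-2})$. $\square$

## 4 A cutting game for strongly convex functions

This section isolates the geometry of the lower bound. It concerns a strongly convex function to which a cut at distance $g$ adds at most a multiple of $\tau^4/g^2$.

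### 4.1 Rules of the game

Fix an integer $\ell\ge1$, and put $q:=2\ell+2$ and $D:=1+\ell q$. For $0\le j\le\ell$ let
$$\mathcal K_j:=\{(\lambda,\zeta)\in\mathbb R\times\mathbb R^{jq}:\|\zeta\|\le\lambda\}.$$

**Definition 4.1.** A position of the *$(\Lambda,\tau)$-game* consists of a list of affine functions on $\mathbb R^D$, called cuts, and a function $F:\mathbb R^D\to[0,\infty]$. Put $\mathcal D:=\{F<1\}$. Initially the list is empty and $\min F=0$.

Whenever $\mathcal D\ne\emptyset$, the player may choose a unit vector $\alpha\in\mathcal K_\ell$. The cut $g(\xi)=\alpha^\top(\xi-\xi^*)$ through the minimizer $\xi^*$ of $F$ is appended to the list. The opponent then replaces $F$ by a function that is nowhere smaller, subject to the following rules.

* **(G1)** The set $\mathcal D$ is open and convex. On it, $F$ is $C^2$ and $F''\succeq I/\Lambda$. The sets $\{F\le\lambda\}$ with $\lambda<1$ are compact.
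* **(G2)** Every cut satisfies $g\ge-\tau$ on $\mathcal D$.
* **(G3)** Let $F_0$ be an earlier function with $F_0(\xi)<1$. If the cuts made since then satisfy $g(\xi)\ge\tau$ and $\sum\tau^4/g(\xi)^2\le1$, then $F(\xi)\le F_0(\xi)+\Lambda\sum\tau^4/g(\xi)^2$.
* **(G4)** Let $\xi\in\mathcal D$. If the cuts that are not constant along $v$ are positive at $\xi$ and satisfy $\sum(\tau/g(\xi))^4\le1$, then $F''(\xi)[v,v]\le\Lambda\|v\|^2$.

We shall use a standard consequence of the implicit function theorem. Let $E$ be $C^2$ with positive definite Hessian on an open convex set, and let $\pi$ be a surjective linear map. Suppose that $E$ attains its minimum $\varphi(h)$ on each nonempty fiber $\{\pi\xi=h\}$, at a point $\xi_h$. Then $\varphi$ is $C^2$ and

$$
\varphi''(h)[h',h']=\min\{E''(\xi_h)[v,v]:\pi v=h'\}.\tag{5}
$$

### 4.2 A long strategy

For a large integer $S$ put

$$
M:=S^\ell,\qquad R:=S^3\sqrt M,\qquad \varrho_j:=R^{j+2}\tau .
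$$

A maximal $\sqrt{2/S}$-separated subset of the unit sphere of $\mathbb R^q$ has at least $cS^{\ell+1/2}$ points. We can therefore fix unit vectors $\nu_1,\dots,\nu_M\in\mathbb R^q$ with $\nu_s^\top\nu_t\le1-1/S$ for $s\ne t$.

**Lemma 4.1.** *Let $S$ be sufficiently large in terms of $\ell$ and $\Lambda$, and let $0\le j\le\ell$. Consider a position with function $F_0$ such that $\min F_0+\varrho_j^2<1$. Let $\pi:\mathbb R^D\to\mathbb R^{1+jq}$ be linear with a right inverse $\iota$. Assume that*

1. *$\|\pi\|,\|\iota\|\le4^{\ell-j}$ and $\pi^\top\mathcal K_j\subseteq\mathcal K_\ell$;*
2. *on $\mathcal S:=\{F_0\le\min F_0+\varrho_j^2\}$, the cuts that are not constant along the range of $\iota$ are positive and satisfy $\sum(\tau/g)^4\le2^{-j}$.*

*Then the player can make $M^j$ moves with directions in $\pi^\top\mathcal K_j$, each at a minimizer lying in $\mathcal S$.*

*Proof.* We use induction on $j$. For $j=0$ one move suffices. Let $j\ge1$. Constants depend only on $\ell$ and $\Lambda$, and directions are specified up to positive multiples. We stop as soon as $M^j$ moves have been made. Translate the minimizer of $F_0$ to $0$, and put

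$$
\varrho:=\varrho_j,\qquad\lambda:=\frac{\varrho^2}{MS},\qquad\rho:=\frac{\varrho}{S\sqrt M},\qquad\varrho':=\varrho_{j-1}=\frac{\rho}{S^2},\qquad b:=\varrho'^2 .
$$

*Step 1: targets.* Let $\varphi(h):=\min\{F_0(\xi):\pi\xi=h\}-F_0(0)$ on $\pi(\{F_0<1\})$. By (G1) and (5), $\varphi''\succeq cI$. By (G4), $F_0''[\iota h,\iota h]\le C\|h\|^2$ on $\mathcal S$. A ray from $0$ can leave $\mathcal S$ only where $F_0=F_0(0)+\varrho^2$. Hence $\varphi\le\varrho^2/2$ on a ball $\|h\|\le c\varrho$, and on this ball (5) gives $\varphi''\preceq CI$.

For a small constant $c'$, minimizing $\varphi(h)-c'\varrho\, e_1^\top h$ gives a point $h_0$ in the concentric ball of half the radius with $\nabla\varphi(h_0)=c'\varrho e_1$. Within a distance $c\varrho$ of $h_0$ we have $\partial_1\varphi\ge c\varrho$ and $\|\nabla\varphi\|\le C\varrho$. Also,
$$0\le\varphi(h_0+(0,\rho\nu_t,0))-\varphi(h_0)\le C\rho^2<\lambda .$$
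So for $t=1,\dots,M$ there is a point

$$
h_t=h_0+(\vartheta_t,\rho\nu_t,0),\qquad0<\vartheta_t\le C\varrho/S,\qquad\varphi(h_t)=\varphi(h_0)+t\lambda .
$$

For $1\le s<t$ we have $c\varrho|\vartheta_t-\vartheta_s|\le(t-s)\lambda+C\varrho\rho$, and therefore

$$
\|h_t-h_s\|^2\le C(t-s)\lambda/S.\tag{6}
$$

Let $a_t:=\nabla\varphi(h_t)=c'\varrho e_1+O(\varrho/S)$. Dividing $a_t$ by its first coordinate gives $\hat a_t=e_1+O(1/S)$. Define the *height* $\eta_t(h):=a_t^\top(h-h_t)$ and the set

$$
\mathcal E_t:=\{h:\|h-h_t\|\le\sqrt S\,\varrho',\ \eta_t(h)\ge-5b\}.
$$

The strategy has $M$ stages. Stage $t$ will make cuts of two types:

* type I has direction $\pi^\top a_t$ and is made at a point $\xi$ with $\eta_t(\pi\xi)<-b$;
* type II has direction $\pi^\top(2\hat a_t+(0,-\nu_t,\zeta))$ with $\|\zeta\|\le1$, and is made at a point $\xi\in\mathcal S$ with $\pi\xi\in\mathcal E_t$.

Both directions lie in $\pi^\top\mathcal K_j$.

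*Step 2: cuts from earlier stages are far away.* Let $s<t$ and $h\in\mathcal E_t$. Convexity gives $\varphi(h)\ge\varphi(h_t)-5b$. By (6),

$$
\eta_s(h)\ge\varphi(h)-\varphi(h_s)-C\|h-h_s\|^2\ge(t-s)\lambda-5b-C(t-s)\lambda/S\ge\lambda/2 .
$$

In particular $\hat a_s^\top(h-h_s)\ge0$. For $h'\in\mathcal E_s$ it follows that

$$
(2\hat a_s+(0,-\nu_s,\zeta))^\top(h-h')\ge\rho(1-\nu_s^\top\nu_t)-C\sqrt S\,\varrho'\ge S\varrho'/2 .
$$

Thus every cut from a stage before $t$ is at least $cb/\varrho=cR^j\tau$ on $\pi^{-1}(\mathcal E_t)$. We make at most $M^j\le R^{2j}$ cuts. At a point where some of them are each at least $cR^j\tau$, those cuts satisfy

$$
(1+\Lambda)\sum\frac{\tau^4}{g^2}\le C\tau^2\le b,\qquad\sum\Big(\frac\tau g\Big)^4\le CR^{-2j}\le2^{-j}.\tag{7}
$$

*Step 3: steering to $h_t$.* In stage $t$, cut in direction $\pi^\top a_t$ as long as the current minimizer has height less than $-b$. Let $\xi_t$ minimize $F_0$ on the fiber over $h_t$. These cuts are also at least $cb/\varrho$ at $\xi_t$. By (G3) and (7), throughout this loop

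$$
\min F\le F_0(\xi_t)+b.\tag{8}
$$

So the moves are allowed and are made in $\mathcal S$. When the loop ends, the minimizer has height at least $-b$, and convexity gives $\min F\ge F_0(\xi_t)-b$.

We claim that some cut of this loop was made at a height greater than $-4b$. The point $h^-:=h_t-3ba_t/\|a_t\|^2$ lies in $\mathcal E_t$, and
$$\varphi(h^-)\le\varphi(h_t)-3b+Cb^2/\varrho^2<\varphi(h_t)-2b .$$
If the claim failed, (G3) and (7) would apply at the minimizer of $F_0$ over $h^-$. They would give $\min F<F_0(\xi_t)-b$, a contradiction.

By (G2), every point of the current set $\mathcal D$ now has height at least $-4b-C\varrho\tau\ge-5b$. Let $\mathcal S':=\{F\le\min F+b\}$. By (8), $F_0\le F\le F_0(\xi_t)+2b$ on $\mathcal S'$. Hence $\mathcal S'\subseteq\mathcal S\cap\mathcal D$. The inequality $\varphi(h)\ge\varphi(h_t)+\eta_t(h)+c\|h-h_t\|^2$ then shows that $\pi\mathcal S'\subseteq\mathcal E_t$.

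*Step 4: recursion.* Write $h=(h^0,h^1,\dots,h^j)$ with $h^0\in\mathbb R$ and the other components in $\mathbb R^q$. Define

$$
\pi_th:=(2\hat a_t^\top h-\nu_t^\top h^1,\,h^2,\dots,h^j),\qquad
\iota_t(\vartheta,h^2,\dots,h^j):=(h^0,-\vartheta\nu_t,h^2,\dots,h^j),
$$

where in the second formula $h^0$ makes the result orthogonal to $\hat a_t$. Then $\pi_t\iota_t=I$, both maps have norm at most $4$, and $\pi_t^\top(1,\zeta)=2\hat a_t+(0,-\nu_t,\zeta)$.

We apply the induction hypothesis to the current position, with the maps $\pi_t\pi$ and $\iota\iota_t$. Only condition 2 on $\mathcal S'$ remains to be checked. The type I cuts of stage $t$ are constant along the range of $\iota\iota_t$. The cuts that preceded stage 1 contribute at most $2^{-j}$. By (7), so do the cuts from stages before $t$. The total is at most $2^{-(j-1)}$.

We obtain $M^{j-1}$ moves, all of type II. The $M$ stages therefore supply $M^j$ moves. $\square$

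**Theorem 4.1.** *For every $\delta>0$ there is an $\ell$ such that, for every $\Lambda$ and all sufficiently small $\tau$, the player can make at least $\tau^{-2+\delta}$ moves in the $(\Lambda,\tau)$-game.*

*Proof.* Take the largest $S$ with $\varrho_\ell<1$. Apply Lemma 4.1 to the initial position with $j=\ell$ and $\pi=\iota=I$. The number of moves is
$$S^{\ell^2}\ge c\,\tau^{-2\ell^2/((\ell+2)(\ell+6))},$$
and the exponent tends to $-2$ as $\ell\to\infty$. $\square$

## 5 The decomposition algorithm and its cut complexity

---

**Algorithm 1.** Exactly centered volumetric barrier decomposition

Fix $\epsilon\in(0,1]$, $\gamma\in(0,1)$ and $\mu^0\ge1$. Start with the unit cube and $\mu:=\mu^0$.

1. Compute the center $z$.
2. If $z\notin\mathcal F$, receive a violated constraint $a^\top z'\ge b$. Choose an offset $\theta\ge a^\top z-b$, add $a^\top(z'-z)+\theta\ge0$ to its block, and go to 1.
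3. If $m\mu\le\epsilon$, return $z$. Otherwise set $\mu:=\gamma\mu$ and go to 1.

---

Algorithm 1 is an idealization of [1, Algorithm 5.1]. It computes centers exactly and prescribes no order among violated constraints. It also lowers $\mu$ only at feasible centers. The pseudocode in [1] lowers $\mu$ in every pass, but the optimality criterion [1, Lemma 3.2] requires a feasible point.

Let $G_k$ be the Hessian of $V_k$ with respect to $y^{(k)}$. For a constant $\beta\ge0$, we consider two conditions on the offset of a cut in block $k$:

$$
\textbf{(L)}\quad\theta\le\beta\|w\|_{H_k^{-1}},\qquad\qquad\textbf{(V)}\quad\theta\le\beta\|w\|_{G_k^{-1}} .
$$

Central cuts and unshifted constraints satisfy both. Since $G_k\preceq3H_k$, condition (L) implies (V) with $\sqrt3\beta$ in place of $\beta$. In fixed dimension, the placement in lines 14 and 30 of [1, Algorithm 5.1] satisfies (V). Here we read the Hessian in line 30 as taken in $y^{(k)}$, as the dimensions require.

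**Theorem 5.1.** *For every $\delta\in(0,1)$ there is an $m_1$ with the following property. For all $\beta\ge0$ and $\gamma\in(0,1)$ there is an $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, $r\le1/16$ and $\mu^0\ge1$, and every deterministic offset rule satisfying (V), there exist*

* *an instance of (1) with $K=m_2=1$ and finitely many constraints, satisfying Assumptions 2.1 and 2.2, and*
* *a choice of violated constraints,*

*for which Algorithm 1 adds at least $(r\epsilon)^{-2+\delta}$ second-stage cuts before any of its centers is an $\epsilon$-minimizer.*

*Proof.* See Appendix A.1. $\square$

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold, let the offsets satisfy (L), and put $L:=\ln(2m\mu^0/(r\epsilon))$. For every choice of violated constraints, Algorithm 1 returns an $\epsilon$-minimizer after*

$$
O(m^2L^2)\ \text{ first-stage cuts}\qquad\text{and}\qquad O\!\left(\frac{m^8L^4}{r^2\epsilon^2}\right)\ \text{ second-stage cuts}.
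$$

*The implied constants depend only on $\beta$ and on a positive lower bound for $\gamma$.*

*Proof.* See Appendix A.2. $\square$

Theorem 5.1 applies to both the short-step and the long-step values of $\gamma$ in [1]. A better stopping test cannot avoid it, since no earlier center is an $\epsilon$-minimizer. Fixing $\epsilon$ shows that the exponent of the radius cannot be lowered. Fixing $r$ shows that nearly $\epsilon^{-2}$ cuts may be needed even when the feasible set contains a ball of constant radius. Every cut is followed by a recentering, so the same lower bound holds for the number of recenterings.

## 6 Conclusion

For exactly centered volumetric barrier decomposition under (L), the worst-case number of cuts has exponent 2 in $1/(r\epsilon)$, once sufficiently large fixed dimensions are allowed. The volumetric barrier does confine the radius to a logarithm for first-stage cuts. For second-stage cuts it does not, even with one scenario and one recourse variable.

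The lower bound uses exact centers, a worst-case choice of violated constraints, and instances that need not have relatively complete recourse. We have not determined whether these features can be removed. We also have no upper bound under (V) alone, and we have not optimized the power of $m$ in Theorem 5.2.

## Appendix A. Complexity proofs

### A.1. Proof of the lower bound

Take $\ell$ and $D$ from Theorem 4.1, applied with $\delta/4$. Define

$$
\lambda_0:=0,\qquad\lambda_j:=\tfrac14(2-\delta/4)(2+\lambda_{j-1}).
$$

This sequence increases to $(4-\delta/2)/(2+\delta/4)\in(2-\delta,2)$. Fix $J$ with $\lambda_J>2-\delta$. Constants below depend only on $\delta,\beta,\gamma$, and $\epsilon$ is sufficiently small.

*Step 1: the instance.* The first-stage variables are $\chi\in[0,1]$ and $J+1$ *groups* $(p_j,x_j)\in[-\frac12,\frac12]\times[-\frac12,\frac12]^D$. The second-stage variable is $y\in[-\frac12,\frac12]$. This is the unit cube after a translation. The objective is $\chi$.

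Before any cut is made, the center has $\chi=\hat\chi(\mu)\in(0,\frac12)$ and all other coordinates zero. Here $\hat\chi(\mu)$ minimizes $\chi/\mu+\frac12\ln(\chi^{-2}+(1-\chi)^{-2})$. It increases with $\mu$, and $\hat\chi(\mu)/\mu\to1$ as $\mu\to0$.

We declare these centers feasible until the parameter first becomes at most $2\epsilon/(1-\sqrt\gamma)$. From now on $\mu$ denotes that value. Put

$$
\chi_*:=\mu/\sqrt\gamma,\qquad z_*:=\chi_*e_\chi,\qquad\kappa:=8r,\qquad\omega:=\kappa\mu\le Cr\epsilon .
$$

Since $\mu>2\gamma\epsilon/(1-\sqrt\gamma)$, we have

$$
\hat\chi(\mu)<\chi_*,\qquad\hat\chi(\mu/\gamma)>\chi_*+\epsilon.\tag{9}
$$

Call a normal $a$ *legal* at a center $z$ if it is normalized as in Assumption 2.1, its $\chi$-coefficient is $\kappa$, and $a^\top(z_*-z)>0$. At each further center we choose a legal normal and return the violated constraint $a^\top(z'-z_*)\ge0$. We stop once the required number of cuts is reached, so we may assume that each loop below ends. The instance consists of the bounds and the constraints returned.

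These answers are consistent. By (9), the earlier centers are feasible, and they are not $\epsilon$-minimizers because $z_*$ is feasible. At $\frac34e_\chi$, each returned constraint has slack at least $\kappa/4=2r$, and its normal has length at most $\sqrt2$. So Assumption 2.2 holds. By Lemma 3.2 with $z'=z_*$, every further center satisfies

$$
\chi\le\chi_*+m\mu\le C\mu.\tag{10}
$$

*Step 2: the only first-stage cut.* We first use the normal $\kappa e_\chi+\kappa_0\sum_je_{p_j}$, where $\kappa_0\ge c$ makes it a unit vector. It is legal by (9). Let $s_\circ$ and $\sigma_\circ$ refer to the resulting cut. For the cube, Lemmas 3.1 and 3.3 give $G_0\succeq cI$, so (V) gives $s_\circ\le C$ on the cube.

Call a group *unused* if no second-stage cut involves it. Group $J+1$ will remain unused. At every later center,

$$
\sigma_\circ/s_\circ\le C,\qquad\text{and}\qquad x_j=0,\quad p_j\ge c\quad\text{for each unused group }j.\tag{11}
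$$

The first bound follows from (2) with $z'=z_*+\frac14e_{p_{J+1}}$, which lies in the relaxation and has $s_\circ(z')\ge\kappa_0/4$. The equality $x_j=0$ follows by symmetry. For the last bound, the $p_j$-component of $\nabla\Psi=0$ reads

$$
\kappa_0\sigma_\circ/s_\circ=\|e_{p_j}\|^2_{H_0^{-1}}\left((\tfrac12-p_j)^{-3}-(\tfrac12+p_j)^{-3}\right).
$$

Hence $p_j>0$. If $p_j\le\frac14$, the right side is at most $Cp_j$. The left side is at least $c$, because $s_\circ\le C$ and
$$\sigma_\circ\ge\frac{(\kappa_0/s_\circ)^2}{e_{p_j}^\top H_0e_{p_j}}\ge\frac{(\kappa_0/s_\circ)^2}{20+(\kappa_0/s_\circ)^2}.$$
This proves (11).

*Step 3: thinning the second stage.* Since $m_2=1$, we have $w_i=\pm1$, $H_1=\sum_{I_1}s_i^{-2}$ and $\sum_{I_1}\sigma_i=1$. Call a center *tight* if $\chi\ge\gamma^{-1/4}\mu$. The $\chi$-component of $\nabla\Psi=0$ gives

$$
\frac1\mu\le\frac1\chi+\kappa\frac{\sigma_\circ}{s_\circ}+\kappa\sum_{i\in I_1}\frac{\sigma_i}{s_i}.
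$$

At a tight center, (11) thus yields $\sum_{I_1}\sigma_i/s_i\ge c/\omega$. By Cauchy–Schwarz, $\sum_{I_1}\sigma_i/s_i^2\ge c/\omega^2$. This sum is a lower bound for both $H_1$ and $G_1$. Therefore, at a tight center,

$$
H_1\ge c\,\omega^{-2},\qquad\text{and a second-stage offset satisfies }\theta\le C\omega.\tag{12}
$$

A *thinning cut* has normal $we_y+\kappa e_\chi$, where $w=\pm1$ and $wy\le0$ at the current center. It is legal whenever $\chi<\chi_*$. Make such cuts until $\chi\ge\chi_*$.

The center is then tight. By the $y$-component of $\nabla\Psi=0$, the two signs of $w_i$ contribute equally to $\sum_{I_1}\sigma_i/s_i$. So for each sign some inequality has slack at most $C\omega$. These two inequalities involve only $y$ and $\chi$, have $\chi$-coefficient $0$ or $\kappa$, and hold at $z_*$. Since $\chi\ge\chi_*$, it follows that $|y|\le C\omega$ at this center, and then that both slacks at $z_*$ are at most $C\omega$. Consequently

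$$
|y|\le C\omega+\kappa\chi\qquad\text{on all later relaxations.}\tag{13}
$$

By (10) and (13), we can fix $\Omega=C\omega$ such that $|y|+\kappa\chi<\Omega/8$ at all later centers.

*Step 4: one round.* We now perform rounds $j=1,\dots,J$. Round $j$ starts at a center $\bar z$ at which groups $j,\dots,J+1$ are unused and

$$
\chi\ge\chi_*,\qquad H_1\ge c\,\omega^{-2-\lambda_{j-1}}.\tag{14}
$$

For $j=1$ this holds by (12). Within the round, write $(p,x)$ for $(p_j,x_j)$. Let $\bar\Psi$ be the barrier function at the start of the round. For a small constant $\eta$, put

$$
\Delta:=\frac{\eta^2}{41\sqrt{n_0}},\qquad U:=\{z:\bar\Psi(z)<\bar\Psi(\bar z)+\Delta\},\qquad\xi(z):=\frac{x+\Omega e_1}{p}.
$$

Here $n_0=2m_1+1$. By Lemma 3.4, on $U$ all first-stage slacks are within a factor $1\pm\eta$ of their values at $\bar z$. By (10), (11) and (13), we can choose $\eta$ so that on $U$

$$
p\ge c,\qquad\|x\|_\infty\le\tfrac14,\qquad\|\xi\|\le1,\qquad\gamma^{-1/4}\mu\le\chi\le C\mu,\qquad|y|\le C\omega .
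$$

The function $V_0+\chi/\mu$ varies by at most $C$ on $U$, and $\bar\Psi\ge\bar\Psi(\bar z)$. Hence $H_1\ge cH_1(\bar z)$ on $U$. Put
$$\tau:=C_1\omega^{(2+\lambda_{j-1})/4}$$
for a sufficiently large constant $C_1$. Then $\tau\ge C_1\omega$ and $H_1\ge\tau^{-4}$ on $U$. Further cuts only increase $H_1$.

Let $z^c\in U$ be the current center and $\xi^c:=\xi(z^c)$. We implement a move $\alpha\in\mathcal K_\ell$ by the second-stage normal $a$ given by

$$
a^\top z=y+\kappa\chi+\tfrac14\alpha^\top x-\tfrac14(\alpha^\top\xi^c)\,p .
$$

Its first-stage part has norm at most $1$. Since $\alpha_1\ge1/\sqrt2$,

$$
a^\top(z_*-z^c)=\tfrac14\Omega\alpha_1-y^c+\kappa(\chi_*-\chi^c)\in(0,C\omega].
$$

So $a$ is legal. The center $z^c$ is tight, so (12) and the lower limit on offsets give $|\theta|\le C\omega$. With $g(\xi):=\alpha^\top(\xi-\xi^c)$, the slack $s$ of the added cut satisfies

$$
s(z_*)\le C\omega,\qquad s(z)=\tfrac p4\,g(\xi(z))+O(\omega)\quad(z\in U).\tag{15}
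$$

The constants in (15) do not depend on $C_1$. For large $C_1$ we therefore have, on $U$,

$$
s>0\ \Longrightarrow\ g\ge-\tau,\qquad\qquad g\ge\tau\ \Longrightarrow\ s\ge cg.\tag{16}
$$

*Step 5: the round is a cutting game.* For the current barrier function $\Psi$ and a large constant $A$, define

$$
E(z):=\frac{e^{A(\Psi(z)-\bar\Psi(\bar z))}-1}{e^{A\Delta}-1},\qquad F(\xi):=\inf\{E(z):p>0,\ \xi(z)=\xi\},
$$

where $z$ ranges over the interior of the current relaxation. Initially $\min F=0$, and cuts can only increase $F$. The set $\{E<1\}$ is an open convex subset of $U$, and the sets $\{E\le\lambda\}$ with $\lambda<1$ are compact. If $\{E<1\}$ is nonempty, it contains the center $z^c$, and $\xi^c$ minimizes $F$. We check the four rules with a constant $\Lambda$.

**(G1)** Use the projective coordinates $(\xi,1/p,\tilde z/p)$, where $\tilde z$ lists the variables other than $p$ and $x$. In these coordinates $\{E<1\}$ is still open and convex. A line of constant velocity corresponds to a curve with $\dot z=v$ and $\ddot z=2(v_p/p)v$. Along it, $\ddot E$ equals a factor between $c$ and $C$ times

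$$
\Psi''[v,v]+2\frac{v_p}{p}\Psi'[v]+A\,\Psi'[v]^2\ \ge\ \Psi''[v,v]-\frac{v_p^2}{Ap^2}.\tag{17}
$$

Lemmas 3.1 and 3.3 give $\Psi''[v,v]\ge\|v^{(0)}\|^2/n_0$. Since $p\ge c$, for large $A$ the right side of (17) is at least $\frac12\Psi''[v,v]\ge c\|\dot\xi\|^2$. So $E$ has a positive definite Hessian in these coordinates, and (5) gives (G1).

**(G2)** This is the first implication in (16).

**(G3)** Let $z\in U$ attain $F_0(\xi)$. By (16), each later cut has slack at least $cg(\xi)$ at $z$. Together they raise $\Psi(z)$ by at most $\frac12\tau^4\sum s^{-2}\le C\sum\tau^4/g(\xi)^2$. This increase is bounded, so $E(z)$ rises by at most a constant multiple of it.

**(G4)** At the point attaining $F(\xi)$, move $\xi$ with velocity $h$ and fix the other projective coordinates. Only $x$ changes, with velocity $ph$. The only slacks that change are those of the bounds on $x$ and those of this round's cuts that are not constant along $h$. The bounds contribute at most $C\|h\|^2$ to $Q:=Q_0+Q_1$. For each of these cuts, $\sigma_i\le\tau^4/s_i^2$, so (16) gives
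$$\sigma_iu_i^2\le C\|h\|^2(\tau/g(\xi))^4 .$$
Under the hypothesis of (G4), we get $Q\le C\|h\|^2$. Here $v_p=0$, $\Psi''[v,v]\le3Q$ and $\Psi'[v]^2\le mQ$. The left side of (17) and (5) now give (G4).

By Theorem 4.1, round $j$ can be made to produce at least $\tau^{-2+\delta/4}\ge c\,\omega^{-\lambda_j}$ cuts.

*Step 6: making these cuts almost tight.* After the round, repeat the following as long as one of the two cases applies.

* If $\chi<\chi_*$, make a thinning cut.
* Otherwise, if $\|(p_j,x_j)\|\ge\Omega$, use the normal $e_y+\kappa e_\chi-\frac12(p_j,x_j)/\|(p_j,x_j)\|$, with the last term placed in group $j$. It is legal because $a^\top(z_*-z)\ge\Omega/2-\Omega/8$.

When this loop ends, $\chi\ge\chi_*$ and $\|(p_j,x_j)\|<\Omega$. The cuts of round $j$ involve only $p_j,x_j,y,\chi$, and they have slack at most $C\omega$ at $z_*$ by (15). Each therefore has slack at most $C\omega$ at the current center. Thus $H_1\ge c\,\omega^{-2-\lambda_j}$, which is (14) for round $j+1$.

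Round $J$ produces at least $c\,\omega^{-\lambda_J}\ge c\,(r\epsilon)^{-\lambda_J}$ second-stage cuts. Since $\lambda_J>2-\delta$, this exceeds $(r\epsilon)^{-2+\delta}$ for $\epsilon\le\epsilon_0$. Theorem 5.1 follows. $\square$

### A.2. Proof of the upper bound

Constants depend only on $\beta$ and a lower bound for $\gamma$. Put $\bar\mu:=\min\{\mu,1\}$. Throughout the run, $\bar\mu\ge\gamma\epsilon/m$.

*Step 1: a value for $B$.* For each center $z$ there is a point $z^\circ$ with all slacks at least $r\bar\mu$ and with $d^\top(z^\circ-z)\le2m\mu/\gamma$. If $\mu\ge1$, take $z^\circ=z_B$. Otherwise let $z'$ be the last feasible center, whose parameter was $\mu/\gamma$. Lemma 3.2 gives $d^\top z'\le d^\top z+m\mu/\gamma$, so $z^\circ=(1-\mu)z'+\mu z_B$ works. By (2),
$$\sum_i\frac{\sigma_i}{s_i}\le\frac{3m}{\gamma r\bar\mu}.$$
We may therefore use $B:=3m^2/(\gamma^2r\epsilon)$ at every center.

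*Step 2: the total gain.* Let $z_{\rm opt}$ solve (1), and put $\Phi:=\min\Psi-d^\top z_{\rm opt}/\mu$. Initially $\Phi\ge-m$.

When $\mu$ is reduced, the center is feasible. By Lemma 3.2, $d^\top(z'-z_{\rm opt})\ge-m\mu$ then holds on the relaxation. So the reduction lowers $\Phi$ by at most $m(1/\gamma-1)$. There are at most $1+\ln(m\mu^0/\epsilon)/\ln(1/\gamma)$ reductions, and together they lower $\Phi$ by at most $CmL$.

After $N$ cuts, evaluating $\Psi$ at $(1-\bar\mu)z_{\rm opt}+\bar\mu z_B$ gives

$$
\Phi\le m+\frac m2\ln\frac{2m+N}{(r\bar\mu)^2}.
$$

Hence the first $N$ cuts raise $\Phi$ by at most $CmL_N$ in total, where $L_N:=L+\ln(N+1)$.

*Step 3: counting.* Suppose that $N_0$ of these cuts belong to the first stage, and put $n_0:=2m_1+N_0$. By Lemma 3.5, each of them gains at least $c/\sqrt{n_0}$. Therefore $N_0\le CmL_N\sqrt{n_0}$, and so $n_0\le Cm^2L_N^2$.

By the same lemma, each of the $N$ cuts gains at least $c/(B\sqrt{n_0(2m+N)})$. Thus

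$$
N\le CmL_NB\sqrt{n_0(2m+N)},\qquad\text{which gives}\qquad N\le Cm^4B^2L_N^4 .
$$

Taking logarithms shows that $L_N\le CL$, and both bounds follow. The numbers of cuts and of reductions are finite, so the algorithm stops. By Lemma 3.2 it returns an $\epsilon$-minimizer. $\square$

## References

[1] B. Alzalg, A. Gafour, L. Alzaleq, *Volumetric barrier decomposition algorithms for two-stage stochastic linear semi-infinite programming*, preprint, December 2018.

[2] K.A. Ariyawansa, Y. Zhu, *A class of volumetric barrier decomposition algorithms for stochastic quadratic programming*, Appl. Math. Comput. 186 (2007) 1683–1693.

[3] K.A. Ariyawansa, Y. Zhu, *A class of polynomial volumetric barrier decomposition algorithms for stochastic semidefinite programming*, Math. Comp. 80 (2011) 1639–1661.

[4] Z.-Q. Luo, C. Roos, T. Terlaky, *Complexity analysis of logarithmic barrier decomposition methods for semi-infinite linear programming*, Appl. Numer. Math. 29 (1999) 379–394.

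[5] J.-L. Goffin, Z.-Q. Luo, Y. Ye, *Complexity analysis of an interior cutting plane method for convex feasibility problems*, SIAM J. Optim. 6 (1996) 638–652.

[6] M.R. Oskoorouchi, H.R. Ghaffari, T. Terlaky, D.M. Aleman, *An interior point constraint generation algorithm for semi-infinite optimization with health-care application*, Oper. Res. 59 (2011) 1184–1197.

[7] P.M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Math. Program. 73 (1996) 291–341.

[8] K.M. Anstreicher, *Towards a practical volumetric cutting plane method for convex programming*, SIAM J. Optim. 9 (1998) 190–206.

[9] H. Jiang, Y.T. Lee, Z. Song, S.C. Wong, *An improved cutting plane method for convex optimization, convex-concave games and its applications*, arXiv:2004.04250, 2020.

[10] D.S. Atkinson, P.M. Vaidya, *A cutting plane algorithm for convex programming that uses analytic centers*, Math. Program. 69 (1995) 1–43.

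[11] A. Deza, E. Nematollahi, T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program. 113 (2008) 1–14.

[12] X. Allamigeon, S. Gaubert, N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, arXiv:2201.02186, 2022.

[13] A.S. Nemirovski, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] K.M. Anstreicher, *Large step volumetric potential reduction algorithms for linear programming*, Ann. Oper. Res. 62 (1996) 521–538.
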